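# The price of scanning in discrete denoising of two-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when a noisy image is flattened by a scan and given to a one-dimensional sliding window denoiser, which is not told where in the image it stands. For every full-rank channel and every nondegenerate loss, we show that long one-dimensional windows match two-dimensional windows on all clean images if and only if the scan is local and has zero entropy. We also find the order of the worst-case excess loss for windows of order $K$. It is $\sqrt{\ln K/K}$ for the Peano-Hilbert scan and for every other continuous scan that respects the quadtree. It is $1/\sqrt K$ for the discontinuous Morton scan, and no scan attains $o(1/\sqrt K)$. As a consequence, the plain one-dimensional DUDE, run along the Peano-Hilbert scan, asymptotically attains the quadtree target of the two-dimensional S-DUDE.

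## 1 Introduction

The Discrete Universal DEnoiser (DUDE) of [1] observes the output of a known memoryless channel and asymptotically matches the best sliding window denoiser, whatever the clean sequence. The S-DUDE of [2] competes with a genie that may also shift between such denoisers. Moon, Weissman and Kim [3] carried the S-DUDE over to images by combining quadtrees with the Peano-Hilbert (PH) scan. In their scheme the scan only orders the shifts, and the contexts remain two-dimensional. In one experiment, however, they found that contexts read along a raster scan did about as well as 2-D contexts, and they left open how general this is. We take up the question behind that observation: *which scans can replace the geometry of the image altogether, and at what cost?*

For compression, Lempel and Ziv [4] proved that the PH scan loses nothing on individual images. For sequential prediction and filtering, Cohen, Merhav and Weissman [5, 6] bounded the excess loss of a suboptimal scan by quantities that do not vanish in general. Memon, Neuhoff and Shende [7] compared scans under finite contexts for a Gaussian image model, and the purely geometric locality of scans is studied in [8, 9]. The compression result rests on the invariance of total entropy under reordering, and denoising loss obeys no such identity. We know of no earlier denoising counterpart of [4], and of no earlier criterion or sharp rate for this problem.

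Let $\Delta_\Psi(r,K)$ be the worst-case excess loss, on large images, of the best 1-D window of order $K$ along a scan $\Psi$ over the best 2-D window of radius $r\ge1$. We prove that $\Delta_\Psi(r,K)\to0$ as $K\to\infty$ exactly when two conditions hold. Neighboring pixels must usually be close in the scan, and the pattern of their positions in the scan must have zero entropy. For fixed $r$, we further prove

$$
\Delta_{\rm PH}(r,K)=\Theta\Big(\sqrt{\tfrac{\ln K}{K}}\Big),\qquad \Delta_{\rm Morton}(r,K)=\Theta\Big(\tfrac1{\sqrt K}\Big),
$$

and that no scan improves on the second order. The PH scan loses because its orientation keeps changing and has to be learned from noisy data. No variant of it escapes this: among scans that respect the quadtree, continuity forces the factor $\sqrt{\ln K}$.

Section 2 sets up the problem. Section 3 derives the performance guarantees and the matching converses, and Section 4 concludes.

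## 2 Notation, Preliminaries, and Motivation

### 2.1 Notation

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. The channel matrix $\Pi$ has full row rank, and the loss $\Lambda$ takes values in $[0,\Lambda_{\max}]$. Let $\mathcal S$ be the set of single-symbol denoisers $s:\mathcal Z\to\hat{\mathcal X}$. By full rank there is an estimated loss $\ell$ with

$$
E_x\,\ell(Z,s)=E_x\,\Lambda(x,s(Z))\triangleq\rho_x(s)\qquad\text{for all }x\in\mathcal X,\ s\in\mathcal S; \tag{1}
$$

see [2, Section 2-A]. As in [2], we view any denoiser as choosing, at each site $t$, an element $F_t\in\mathcal S$ on the basis of the other noisy symbols, and then applying it to $Z_t$.

For a distribution $\nu$ on $\mathcal X$, let $U(\nu)=\min_s\langle\nu,\rho(s)\rangle$. We call $(\Pi,\Lambda)$ *nondegenerate* if $U$ is not affine. Otherwise a single $s$ is optimal for every clean symbol, and contexts are useless. A binary symmetric channel with crossover probability in $(0,1/2)$ is nondegenerate under Hamming loss.

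The constants $c$ and $C_r$ are positive and may change from line to line. They depend only on $(\Pi,\Lambda)$ and, for $C_r$, on $r$. Entropies are in nats.

### 2.2 Sliding windows for 1-D and 2-D data

Let $N$ be a power of two, $n=N^2$, and $\mathcal T_N=\{0,\dots,N-1\}^2$. The unit vectors $e_1$ and $e_2$ point right and up. A *scan* $\Psi$ consists of a bijection $\{0,\dots,n-1\}\to\mathcal T_N$ for each $N$.

A *2-D rule* $f$ of radius $r$ estimates $x_t$ from the noisy symbols in $t+\{-r,\dots,r\}^2$. A *1-D rule* $g$ of order $K$ estimates $x_{\Psi(i)}$ from $Z_{\Psi(i-K)},\dots,Z_{\Psi(i+K)}$. Each rule applies the same function at every site, and missing symbols are read as a fixed symbol $0$. Write $L_f$ and $L_g$ for the losses per pixel, and define

$$
D^{\rm 2D}_r(x)=\min_f E L_f(x,Z),\qquad D^\Psi_K(x)=\min_g E L_g(x,Z),
$$

$$
\Delta_\Psi(r,K)=\limsup_{N\to\infty}\ \max_{x\in\mathcal X^{\mathcal T_N}}\big[D^\Psi_K(x)-D^{\rm 2D}_r(x)\big].
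$$

This quantity is nonincreasing in $K$ and nondecreasing in $r$, and constant images show that it is nonnegative. We call $\Psi$ *lossless* if $\Delta_\Psi(r,K)\to0$ as $K\to\infty$ for every $r$.

The target $D^\Psi_K(x)$ is attainable without knowing $x$. Let $L_{\rm DUDE}$ be the loss of the 1-D DUDE of order $K$ on the scanned image.

**Theorem 1** ([1]). *If $K=K_n\ge1$ satisfies $K|\mathcal Z|^{2K}=o(n/\log n)$, then, uniformly in $x$,*

$$
EL_{\rm DUDE}(x,Z)\le D_K^\Psi(x)+O\Big(\sqrt{K|\mathcal Z|^{2K}/n}\Big).
$$

Finally, let $D^{\rm 2D}_{r,m}(x,z)$ be the least loss on $(x,z)$ obtained by choosing a quadtree with at most $m$ leaves and one rule of radius $r$ for each leaf. If the contexts of [3] fit within radius $r$, this is at most the target of [3], up to a vanishing border term.

### 2.3 Motivation

A long window along the PH scan usually contains the 2-D neighbors of its center. It is tempting to conclude that a 1-D rule can imitate a 2-D rule. But the places of these neighbors within the window vary from pixel to pixel, and a sliding window has no counter to tell it where they are. Remark 2 gives a rank-deficient channel for which this obstacle cannot be overcome.

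Our approach is to let the rule try out possible layouts of its window and choose one by estimated loss. Choosing among denoisers in this way is a known device [1, 2, 10]. Here it is applied inside a single window, to the geometry.

## 3 Scanning for 2-D denoising

Sections 3.1 and 3.2 describe the scans. Section 3.3 gives upper bounds, Section 3.4 gives lower bounds, and Section 3.5 combines them.

### 3.1 Locality and entropy of a scan

The *length* of a grid edge $\{t,t'\}$ is $|\Psi^{-1}(t)-\Psi^{-1}(t')|$. Let $n\beta_N(K)$ be the number of edges of length greater than $K$, and let $\beta(K)=\limsup_N\beta_N(K)$. The scan is *local* if $\beta(K)\to0$.

A *block* is a set of $B$ consecutive scan positions. For $d\ge1$ and $\iota\in\{1,2\}$, set $b_i^{d,\iota}=1$ if $\Psi(i+d)-\Psi(i)=\pm e_\iota$, and $b_i^{d,\iota}=0$ otherwise. Let $H_{N,B}^{d,\iota}$ be the entropy of the restriction of $b^{d,\iota}$ to a block chosen uniformly from all $n-B+1$ blocks, and let

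$$
h^{d,\iota}=\limsup_{B\to\infty}\ \limsup_{N\to\infty}\ H_{N,B}^{d,\iota}/B .
$$

The scan has *zero entropy* if all the $h^{d,\iota}$ vanish.

### 3.2 Quadtree scans

A *cell* of level $j$ is a quadtree square of side $2^j$. A *quadtree scan* visits the pixels of every cell consecutively. It is *continuous* if consecutive pixels are always adjacent. The PH scan is an example, and [11] lists many variants. The *Morton scan*, or Z-order, visits the children of every cell in the order lower-left, lower-right, upper-left, upper-right. It is not continuous.

In a continuous quadtree scan, consecutive cells of any level share a side. We encode the direction $(u_1,u_2)$ of such a step by $(p,q)=(u_1+u_2,\,u_1-u_2)\in\{\pm1\}^2$. An elementary parity argument shows that these scans are rigid.

**Lemma 1.** *Fix a continuous quadtree scan and $N$.*

*a) Each level $j\ge1$ is of one of two types. If a cell of level $j$ is entered by the step $(p,q)$ and left by the step $(p',q')$, then the three steps between its children are*

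$$
(p,-q'),\ (p,q'),\ (-p,q')\quad\text{(type I)},\qquad (-p',q),\ (p',q),\ (p',-q)\quad\text{(type II)}.
$$

*b) Apart from the first and the last, the cells of a given level are traversed in at most $16$ different orders, up to translation.*

*c) Let $J=4^k$. Apart from $O(J)$ terms at its ends, the sequence of $q$-values of the steps between cells of level $1$ is a concatenation of words $\pm\tau$, where $\tau\in\{\pm1\}^J$ satisfies*

$$
\max_{|\zeta|=1}\Big|\sum_{i=0}^{J-1}\tau_i\zeta^i\Big|^2\le J^{3/2}. \tag{2}
$$

*Proof:* a) Color the cells of level $j-1$ like a checkerboard, so that the lower-left and upper-right children of every parent are black. Colors alternate along the scan. Hence all first children have one color, and all last children have the other.

Suppose the first children are black. Each side of a parent touches one child of each color. So the first child is the lower-left one if $p=1$, and the upper-right one if $p=-1$. Likewise, the last child is the lower-right one if $q'=1$, and the upper-left one if $q'=-1$. For $(p,q')=(1,1),(1,-1),(-1,1),(-1,-1)$, the steps are therefore (up, right, down), (right, up, left), (left, down, right) and (down, left, up). This is type I. Turning the image upside down by a reflection exchanges the colors and exchanges $p$ with $q$, which gives type II.

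b) By a) and induction, the order within a cell is determined by its entering and leaving steps.

c) By a), passing from level $j$ to level $j-1$ replaces each $q$ by $q\cdot(-1,1,1,1)$ in type I, and by $q\cdot(1,1,1,-1)$ in type II. At $\zeta=e^{\mathrm i\omega}$, the polynomials of both words have squared modulus $4+2\cos\omega-2\cos3\omega\le8$. Apply $k$ substitutions, starting from level $k+1$. The polynomial of the resulting word $\tau$ is a product of $k$ such polynomials, evaluated at powers of $\zeta$. Its squared modulus is at most $8^k=J^{3/2}$. $\blacksquare$

The product estimate in c) is the classical one for sequences of Thue-Morse type [12].

### 3.3 Derivation of the scheme and performance guarantees

We first reduce the task to denoising a block whose location is unknown.

**Lemma 2.** *Let $B\le K+1$ and $\Phi:\mathcal Z^B\to\hat{\mathcal X}^B$. Let $\bar L$ be the expected total loss of $\Phi$ on a uniformly chosen block. Then $D_K^\Psi(x)\le \bar L/B+\Lambda_{\max}B/n$.*

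*Proof:* Let $g_i$ apply $\Phi$ to the block in which the current symbol comes $i$-th, and output coordinate $i$. This is a rule of order $K$, and the block exists at all but $B-1$ positions. The mean of $EL_{g_i}$ over the $B$ values of $i$ satisfies the bound, so the best rule does too. $\blacksquare$

A *layout* assigns to each offset $u\in\{-r,\dots,r\}^2$ a one-to-one partial map on the $B$ positions of a block, with the identity assigned to $u=0$. This map says where to look for the neighbor at offset $u$. A *candidate* $\theta$ is a 2-D rule evaluated through a layout, reading $0$ wherever the layout is undefined. On a given block, put

$$
\xi_i(\theta)=\ell(Z_i,F_i)-\Lambda(x_i,F_i(Z_i)),\qquad G_\theta=\sum_i\xi_i(\theta),
$$

where $F_i$ is the single-symbol denoiser that $\theta$ uses at position $i$. The next lemma is the de-interleaving argument of [1], in the form of [13].

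**Lemma 3.** *For every candidate, every set $A$ of positions and every real $\lambda$,*

$$
E\exp\Big(\lambda\sum_{i\in A}\xi_i(\theta)\Big)\le\exp(C_r\lambda^2|A|).
$$

*Hence the largest absolute value among $R$ such sums, each with at most $a$ terms, has mean at most $C_r\sqrt{a\ln 2R}$.*

*Proof:* Let $w=(2r+1)^2$. Each position reads fewer than $w$ others and is read by fewer than $w$ others. So $A$ splits into $2w$ classes, within each of which no position reads another. Given the noisy symbols outside a class, the $\xi_i$ in that class are independent and bounded, and they are centered by (1). Apply Hoeffding's lemma within classes and Hölder's inequality across them. The second claim is the usual bound on the maximum of sub-Gaussian variables. $\blacksquare$

If $\Phi$ uses the candidate of least estimated loss from a given list, then for every realization of the noise

$$
\text{loss of }\Phi\ \le\ \min_\theta\,(\text{loss of }\theta)+2\max_\theta|G_\theta|. \tag{3}
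$$

**Theorem 2.** *Let $r\ge1$.*

*a) For every scan and every $M\ge1$,*

$$
\lim_{K\to\infty}\Delta_\Psi(r,K)\le C_r\Big(\beta(M)+\sum_{d\le M,\ \iota}h^{d,\iota}\Big)^{1/2}.
$$

*b) For every continuous quadtree scan, every $x$, and all $m\ge1$ and $2\le K<n$,*

$$
D_K^\Psi(x)\le E D^{\rm 2D}_{r,m}(x,Z)+C_r\Big(\sqrt{\frac{\ln K}{K}}+\frac{mK}{n}\Big).
$$

*c) For the Morton scan, $\Delta_\Psi(r,K)\le C_r/\sqrt K$.*

*Proof:* a) Take $B=K+1$, and let $f$ attain $D_r^{\rm 2D}(x)$. In each block, draw an arc of label $\iota$ from $i$ to $i'$ whenever $\Psi(i')=\Psi(i)+e_\iota$ and $|i-i'|\le M$. Following these arcs forward or backward, first horizontally and then vertically, defines the *true layout* of the block. Let $P$ be its distribution for a uniformly chosen block.

The undirected labeled graph is determined by the restrictions of the $b^{d,\iota}$ with $d\le M$. The arcs of each label form disjoint directed paths, so one more bit per path determines the directions. A path can end only at the border of the image, at an edge longer than $M$, or within $M$ positions of an end of the block. Thus, as $N\to\infty$,

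$$
H(P)\le\sum_{d\le M,\ \iota}H_{N,B}^{d,\iota}+B\beta_N(M)+4M+o(1). \tag{4}
$$

Away from the border of the image, the true layout reads a window correctly unless the window contains an edge longer than $M$ or its center is within $2rM$ positions of an end of the block. On average, it therefore misreads at most $C_r(B\beta_N(M)+M)+o(1)$ windows.

The candidates are $f$ combined with the layouts in the support of $P$. For $\lambda>0$, let $\Phi$ minimize the estimated loss plus the penalty $\lambda^{-1}\ln(1/P(\theta))$. Set

$$
\Xi=\max_\theta\big[|G_\theta|-\lambda^{-1}\ln(1/P(\theta))\big].
$$

By Jensen's inequality and Lemma 3,

$$
e^{\lambda E\Xi}\le\sum_\theta P(\theta)\,Ee^{\lambda|G_\theta|}\le2e^{C_r\lambda^2B}.
$$

The loss of $\Phi$ exceeds that of the true candidate $\theta^*$ by at most $2\lambda^{-1}\ln(1/P(\theta^*))+2\Xi$. Averaging over blocks and optimizing $\lambda$ bounds the mean excess by $C_r\sqrt{B(H(P)+1)}$. Now apply Lemma 2 and (4), and let $N\to\infty$ and then $K\to\infty$.

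b) Let $B=4^k$ be the largest power of four not exceeding $K+1$. A block consists of two parts: a suffix of a cell of level $k$, and a possibly empty prefix of the next cell. Its true layout now records the relative positions of pixels in the same part. Discard the $O(B)$ blocks that meet the first or last cell. By Lemma 1b), at most $256B$ layouts remain.

Each part is a union of at most three cells of each level. In a cell of level $j$, at most $4r2^j$ pixels have a window that leaves the cell. So the true layout misreads at most

$$
2\cdot3\cdot4r\sum_{j\le k}2^j\le48r\sqrt B \tag{5}
$$

windows.

Take as candidates all these layouts, combined with all rules of radius $r$. There are at most $C_rB$ of them, so $E\max_\theta|G_\theta|\le C_r\sqrt{B\ln 2B}$. Whichever quadtree the genie selects, its leaves are intervals of the scan, and all but $mB$ blocks lie within one leaf. On such a block, some candidate agrees with the genie except at the positions counted in (5). Apply (3) and Lemma 2.

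c) Take $B$ as in b) and $f$ as in a). For $0\le\theta<B$, define a layout by placing entry $i\in\{0,\dots,B-1\}$ at the pixel of Morton rank $(\theta+i)\bmod B$ in a single cell of level $k$. If the block starts at a position congruent to $\theta$ modulo $B$, each of its two parts is laid out correctly, so (5) holds.

Suppose $\theta\equiv\theta'\pmod{4^j}$. All Morton cells of level $j$ are traversed alike. The two layouts therefore group the entries into the same cells of level $j$, with the same internal arrangement. So $\xi_i(\theta)=\xi_i(\theta')$ outside a deterministic set of at most $4rB2^{-j}$ positions.

Write $\theta_j=\theta\bmod4^j$, so that $G_\theta=G_0+\sum_{j<k}(G_{\theta_{j+1}}-G_{\theta_j})$. As $\theta$ varies, the $j$-th difference ranges over at most $4^{j+1}$ random variables. Lemma 3 gives

$$
E\max_\theta|G_\theta|\le C_r\sqrt B\Big(1+\sum_{j\ge0}\sqrt{(j+1)2^{-j}}\Big)\le C_r\sqrt B .
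$$

Apply (3) and Lemma 2. $\blacksquare$

### 3.4 Converse bounds

From here on, $(\Pi,\Lambda)$ is nondegenerate. As in the lower bounds of Viswanathan and Ordentlich [14], we work at a prior for which two denoisers tie.

**Lemma 4.** *There are a distribution $\pi$ on $\mathcal X$, a vector $v\ne0$ with $\sum_xv(x)=0$ and $|v|\le\pi$, numbers $\alpha$ and $\kappa>0$, and a map $\eta:\mathcal S\to[-1,1]$ such that*

$$
\langle\pi+av,\rho(s)\rangle\ge U(\pi)+\alpha a-\kappa a\,\eta(s)\qquad(|a|\le1,\ s\in\mathcal S). \tag{6}
$$

*Equality holds for two denoisers $s_\pm$ with $\eta(s_\pm)=\pm1$.*

*Proof:* The function $U$ is concave, piecewise linear and not affine. It therefore has a kink at some point $\pi$ along a segment in the interior of the simplex. For a short enough vector $v$ along this segment,

$$
U(\pi+av)=U(\pi)+\alpha a-\kappa|a|\qquad(|a|\le1),
$$

with $\kappa>0$. Let $s_+$ and $s_-$ attain $U$ for $a\ge0$ and $a\le0$, respectively.

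For any $s$, write $\langle\pi+av,\rho(s)\rangle=U(\pi)+\alpha a+c_0+c_1a$. Comparing with $U$ at $a=0,\pm1$ gives $c_0\ge0$ and $|c_1|\le c_0+\kappa$. Let $\eta(s)$ be $-c_1/\kappa$ clipped to $[-1,1]$. Then $|c_1+\kappa\eta(s)|\le c_0$, which gives (6). For $s_\pm$ we have $c_0=0$ and $c_1=\mp\kappa$. $\blacksquare$

A *test image* is a random clean image built as follows. Choose disjoint groups of pixels, all of size two or all of size three, and a coefficient $c_\Gamma\in[-1,1]$ for each group $\Gamma$. The symbols in $\Gamma$ have joint law

$$
\prod_{t\in\Gamma}\pi(x_t)+c_\Gamma\prod_{t\in\Gamma}v(x_t).
$$

Ungrouped pixels have law $\pi$. The groups and the ungrouped pixels are mutually independent.

Let $Q=\pi\Pi$, and let $\varphi(z)=(v\Pi)(z)/Q(z)$, with $\varphi=0$ where $Q=0$. Then $|\varphi|\le1$ and $E_Q\varphi=0$. By full rank, $\mu\triangleq E_Q|\varphi|>0$. Given all noisy symbols except $Z_t$, the law of $X_t$ is $\pi+A_tv$, where

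$$
A_t=c_\Gamma\prod_{t'\in\Gamma\setminus\{t\}}\varphi(Z_{t'})\quad\text{for }t\in\Gamma,
$$

and $A_t=0$ for ungrouped $t$. In both cases $EA_t=0$.

Define the *gain* of a denoiser as $n^{-1}\sum_tE[A_t\,\eta(F_t)]$. By (6), its expected loss is at least $U(\pi)-\kappa\cdot\text{gain}$, with equality if it uses only $s_\pm$.

Let $V\subset\{-1,0,1\}^2\setminus\{0\}$ have one element fewer than a group, and let $\sigma=\pm1$. Let $f_{V,\sigma}$ be the rule of radius $1$ that uses $s_+$ or $s_-$ according to the sign $\sigma\prod_{u\in V}\operatorname{sgn}\varphi(Z_{t+u})$, where $\operatorname{sgn}0=1$.

**Lemma 5.** *The gain of $f_{V,\sigma}$ is $\sigma\mu^{|V|}n^{-1}\sum c_\Gamma$, where the sum is over the groups that are translates of $V\cup\{0\}$. For any choice of a test image and of $(V,\sigma)$ for each $N$,*

$$
\Delta_\Psi(1,K)\ge\kappa\limsup_{N\to\infty}\Big[\operatorname{gain}(f_{V,\sigma})-\max_g\operatorname{gain}(g)\Big], \tag{7}
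$$

*where $g$ ranges over the 1-D rules of order $K$.*

*Proof:* Let $t\in\Gamma$. The symbols $Z_{t'}$ with $t'\in\Gamma\setminus\{t\}$ are i.i.d. with law $Q$, and are independent of everything outside $\Gamma$. If $\Gamma\setminus\{t\}=t+V$, then $E[A_t\eta(F_t)]=\sigma c_\Gamma\mu^{|V|}$. Otherwise the rule ignores one of these symbols, and the expectation is zero. This proves the first claim.

For fixed $g$, changing one group or one ungrouped pixel changes $E[L_g\mid X]$ by $O(K/n)$. By the Efron-Stein inequality, this random variable has variance $O(K^2/n)$. The number of rules $g$ does not depend on $N$, so $ED_K^\Psi(X)\ge\min_gEL_g-o(1)$. Also $ED_1^{\rm 2D}(X)\le EL_{f_{V,\sigma}}$. The maximum over $x$ is at least the mean over $X$, and (7) follows. $\blacksquare$

The next lemma limits what a 1-D rule can learn when the coefficients are small.

**Lemma 6.** *Choose a block of a test image at a random location $\theta$, independently of the image and the noise. Suppose that it always contains at most $R$ groups, each with $|c_\Gamma|\le\gamma$. Let the vector $a$ be a function of $\theta$. Let the vector $Y\in\mathcal Y$ be a function of the noisy content of the block alone. Then, for $\lambda>0$,*

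$$
\lambda E\langle a,Y\rangle\le R\gamma^2+\sup_{y\in\mathcal Y}\ln Ee^{\lambda\langle a,y\rangle}.
$$

*Proof:* Relative to i.i.d. $Q$ symbols, a noisy group has density $1+c_\Gamma\prod_{t\in\Gamma}\varphi(Z_t)$. Its $\chi^2$-divergence, and hence its relative entropy, is at most $\gamma^2$. A group lying only partly in the block contributes nothing.

Take as reference the law under which the noisy block is i.i.d. $Q$ and independent of $\theta$. The true joint law has relative entropy at most $R\gamma^2$ with respect to it, and $a$ and $Y$ are independent under it. The claim is now the Donsker-Varadhan inequality. $\blacksquare$

**Theorem 3.** *Let $K\ge2$.*

*a) For every scan, $\Delta_\Psi(1,K)\ge\kappa\mu\,\beta(K)/4$.*

*b) For every scan and all $d,\iota$, we have $\Delta_\Psi(1,K)\ge\kappa\mu^2(h^{d,\iota})^4/64$.*

*c) For every continuous quadtree scan, $\Delta_\Psi(1,K)\ge c\sqrt{\ln K/K}$.*

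*Proof:* a) At least half of the edges longer than $K$ have a common direction $e_\iota$. Among these we can choose at least half that are pairwise disjoint. Use them as groups, with coefficient $1$. The rule $f_{\{e_\iota\},+}$ gains at least $\mu\beta_N(K)/4$. A 1-D rule never sees the other pixel of the current group, so it gains zero. Apply (7).

b) Write $h=h^{d,\iota}$, and assume $h>0$. Let first $N$ and then $B$ tend to infinity along subsequences for which $H^{d,\iota}_{N,B}/B\to h$. The $o(1)$ terms below refer to this limit.

Conditioning on the start of the block modulo $B$ costs at most $\ln B$ in entropy. So there is a family of disjoint blocks, covering all but $2B$ positions, such that the restriction $(b_1,\dots,b_B)$ of $b^{d,\iota}$ to a uniform member has entropy at least $B(h-o(1))$. Set

$$
\bar b_i=E[b_i\mid b_1,\dots,b_{i-1}],\qquad a_i=b_i-\bar b_i .
$$

The binary entropy of $\bar b$ is at most $\sqrt{2\bar b(1-\bar b)}$. The chain rule and the Cauchy-Schwarz inequality therefore give

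$$
\sum_iE[a_ib_i]=\sum_iE[\bar b_i(1-\bar b_i)]\ge B\big(h^2/2-o(1)\big).
$$

Keep only the indices $K<i\le B-K-d$, and split them by the parity of $\lfloor i/d\rfloor$. One class $I$ has $\sum_{i\in I}E[a_ib_i]\ge B(h^2/4-o(1))$, and its pairs $\{i,i+d\}$ are disjoint.

In each block of the family, make these pairs the groups. Give the pair $\{i,i+d\}$ the coefficient $\gamma a_i$, where $a_i$ is evaluated on that block and $\gamma=\mu h^2/8$. By Lemma 5, the rule $f_{\{e_\iota\},+}$ gains at least $\gamma\mu h^2/4-o(1)=2\gamma^2-o(1)$.

For a 1-D rule and $i\in I$, put

$$
Y_i=\varphi(Z_{i+d})\eta(F_i)+\varphi(Z_i)\eta(F_{i+d})\in[-2,2].
$$

This is the same function of the noisy content in every block. The gain of the rule is $\gamma E\langle a,Y\rangle/B$ times the covered fraction of the image, where the inner product runs over $I$.

The $a_i$ are martingale differences with conditional range at most one, and $|I|\le B/2$. Hoeffding's lemma gives $Ee^{\gamma\langle a,y\rangle}\le e^{\gamma^2B/4}$ for every $y\in[-2,2]^I$. Lemma 6, with $\lambda=\gamma$ and $R=B/2$, now shows that the gain is at most $\gamma^2$. By (7), $\Delta_\Psi(1,K)\ge\kappa\gamma^2$.

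c) Reflecting the image if necessary, assume that level $1$ has type I. Let $J$ be the power of four with $K\le J<4K$, and set

$$
\epsilon=\frac{\mu^2}{12},\qquad\lambda=\frac{\ln J}{6J},\qquad\gamma^2=\frac{\epsilon\ln J}{18J}.
$$

Let $\sigma_l$ be the $q$-value of the step leaving the $l$-th cell of level $1$. In every such cell but the last, make the first three pixels a group, with coefficient $\gamma\sigma_l$.

Let $V=\{e_1,-e_2\}$. By the proof of Lemma 1a), the omitted pixel is the lower-right one if $\sigma_l=1$, and the upper-left one if $\sigma_l=-1$. The group is accordingly a translate of $V\cup\{0\}$ or of $(-V)\cup\{0\}$. By Lemma 5, one of $f_{V,+}$ and $f_{-V,-}$ gains at least

$$
\gamma\mu^2/8-o(1). \tag{8}
$$

Now fix a 1-D rule. For the $l$-th group $\Gamma_l$, let

$$
Y_l=\sum_{t\in\Gamma_l}\eta(F_t)\prod_{t'\in\Gamma_l\setminus\{t\}}\varphi(Z_{t'})\in[-3,3].
$$

Choose $\theta$ uniformly among the indices covered by the words $\pm\tau$ of Lemma 1c), omitting three words at each end. Put

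$$
a=(\sigma_\theta,\dots,\sigma_{\theta+J-1}),\qquad Y=(Y_\theta,\dots,Y_{\theta+J-1}).
$$

The gain of the rule is $\gamma E\langle a,Y\rangle/(4J)+o(1)$. Moreover, $Y$ is a fixed function of the noisy content of the $3J$ cells numbered from $\theta-J$ to $\theta+2J-1$.

Fix $y\in[-3,3]^J$. As $\theta$ runs through one word, $a$ slides within a word $(\pm\tau,\pm\tau)$. By (2), the polynomial of this double word has squared modulus at most $4J^{3/2}$ on the unit circle. Parseval's identity then bounds the sum of $\langle a,y\rangle^2$ over these $J$ values of $\theta$ by $4J^{3/2}\|y\|_2^2$. Thus $E\langle a,y\rangle^2\le36J^{3/2}$, and

$$
\Pr\big(\langle a,y\rangle>\epsilon J\big)\le36\epsilon^{-2}J^{-1/2}.
$$

Since $\langle a,y\rangle\le3J$ and $e^{3\lambda J}=J^{1/2}$, it follows that

$$
Ee^{\lambda\langle a,y\rangle}\le e^{\lambda\epsilon J}+36\epsilon^{-2}.
$$

Lemma 6 with $R=3J$ gives

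$$
\lambda E\langle a,Y\rangle\le3J\gamma^2+\lambda\epsilon J+\ln(1+36\epsilon^{-2}).
$$

The first two terms both equal $(\epsilon/6)\ln J$. The third is no larger once $K\ge K_0$, where $K_0$ depends only on $\mu$. Hence $E\langle a,Y\rangle\le3\epsilon J$, and the gain of the rule is at most $\gamma\mu^2/16+o(1)$.

Together with (7) and (8), this gives $\Delta_\Psi(1,K)\ge\kappa\gamma\mu^2/16$ for $K\ge K_0$. Monotonicity in $K$ covers the remaining values, with a smaller constant. $\blacksquare$

### 3.5 Lossless scans and their rates

**Theorem 4.** *Let $\Pi$ have full row rank, let $(\Pi,\Lambda)$ be nondegenerate, and fix $r\ge1$.*

*a) $\Delta_\Psi(r,K)\to0$ as $K\to\infty$ if and only if $\Psi$ is local and has zero entropy. In particular, the class of lossless scans does not depend on the channel or the loss.*

*b) For the PH scan and every other continuous quadtree scan,*

$$
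c\sqrt{\frac{\ln K}{K}}\le\Delta_\Psi(r,K)\le C_r\sqrt{\frac{\ln K}{K}}\qquad(K\ge2).
$$

*c) For the Morton scan, $c/\sqrt K\le\Delta_\Psi(r,K)\le C_r/\sqrt K$ for $K\ge2$.*

*d) For every scan, $\limsup_{K\to\infty}\sqrt K\,\Delta_\Psi(r,K)\ge c$.*

*Proof:* Recall that $\Delta_\Psi(r,K)\ge\Delta_\Psi(1,K)$. Part a) follows from Theorems 2a), 3a) and 3b). Part b) follows from Theorem 3c) and from Theorem 2b) with $m=1$, since $ED^{\rm 2D}_{r,1}(x,Z)\le D^{\rm 2D}_r(x)$.

The upper bound in c) is Theorem 2c). For the lower bound, take the least $j$ with $4^{j-1}\ge K$. In each Morton cell of level $j$, the $2^{j-1}$ edges between the two left children are longer than $K$. Hence $\beta(K)\ge2^{-j-1}\ge1/(8\sqrt K)$, and Theorem 3a) applies.

For d), any $B$ pixels have at least $4\sqrt B$ boundary edges in $\mathbb Z^2$. An edge of length $d$ is a boundary edge of at most $2\min(d,B)$ blocks. Each of the $4N$ edges leaving the image is a boundary edge of at most $B$ blocks. Summing over blocks,

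$$
4(n-B+1)\sqrt B\le2n\sum_{K=0}^{B-1}\beta_N(K)+4NB .
$$

So $\sum_{K<B}\beta(K)\ge2\sqrt B$ for every $B$, which forces $\limsup_K\sqrt K\beta(K)\ge1$. Apply Theorem 3a). $\blacksquare$

**Corollary 1.** *Run the 1-D DUDE along the PH scan, with any order $K_n\to\infty$ allowed by Theorem 1. For every fixed $r$ and every $m=o(n)$,*

$$
\limsup_{N\to\infty}\ \max_x\ E\big[L_{\rm DUDE}(x,Z)-D^{\rm 2D}_{r,m}(x,Z)\big]\le0 .
$$

*Proof:* For fixed $K$ and large $N$, we have $D^\Psi_{K_n}\le D^\Psi_K$. Theorems 1 and 2b) bound the left side by $C_r\sqrt{\ln K/K}$. Let $K\to\infty$. $\blacksquare$

### 3.6 Remarks

1. Neither condition in Theorem 4a) implies the other. The raster scan has zero entropy but $\beta(K)=1$, so the agreement observed in [3] between raster contexts and 2-D contexts is not general. For the other direction, modify the Morton scan by traversing the $l$-th $2\times2$ cell by rows or by columns, according to the $l$-th bit of a normal sequence. This scan is local and has $h^{1,1}>0$. Thus the quadtree property, which is all that [3] needs from the PH scan, does not make a scan lossless.

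2. Full rank cannot simply be dropped, even though $D_K^\Psi(x)$ lets the rule depend on $x$. Let a clean symbol be a pair of bits, let the channel output the first bit, and charge Hamming loss on the second. Take the first bits i.i.d. uniform, and let the second bit at $t$ copy the first bit at $t+e_1$. A rule of radius $1$ errs only at the border. In the Morton scan, $t+e_1$ comes one position after $t$ for half of the pixels, and three positions after $t$ for a quarter of them. The noisy window has the same law in both cases, and these two entries differ with probability $1/2$. So every 1-D rule has expected loss at least $1/8-o(1)$, for every fixed $K$.

3. Theorem 4d) concerns one scan used with windows of all orders. A scan tailored to a single $K$ can do better at that $K$. A raster scan within vertical strips of width $\lfloor K/(r+1)\rfloor$ keeps all offsets constant except near the sides of the strips, and so loses at most $C_r/K$.

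4. Corollary 1 is asymptotic. Since $K_n=O(\log n)$, the convergence it provides is slow, and it does not contradict the gains reported in [3] on images of practical size.

## 4 Concluding Remarks

A scan can replace the geometry of an image for denoising exactly when it keeps neighbors close and places them in a pattern of zero entropy. For the PH scan, neighbors that fall outside the window cost order $1/\sqrt K$, while learning the layout costs order $\sqrt{\ln K/K}$. The Morton scan avoids the larger cost because all of its cells are traversed alike. We have not determined the sharp dependence on $r$, the leading constants, or whether the difference between the two scans is visible on natural images.
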